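\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\gU}{\gamma_{\rm U}}
\newcommand{\gMR}{\gamma_{\rm MR}}
\newcommand{\gMD}{\gamma_{\rm MD}}
\newcommand{\TG}{T_{\rm G}}
\newcommand{\Reff}{R_{\rm eff}}

\title{Greedy Kaczmarz Rules Give Polynomial Speedups on Square Gaussian Systems over Bounded-Degree Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kaczmarz method solves a linear system by projecting onto one of its $m$ equations at a time. Nutini et al.~[arXiv:1612.07838] showed that the convergence rate bound for greedy selection is between $1$ and $m$ times better than that for uniform random selection, but did not determine where a typical sparse system falls in this range. We study square systems with boundedly many non-zeros per row and column, whose non-zeros are bounded numbers plus independent Gaussian noise of a fixed variance. We bound the speedup from below using the effective resistance of the orthogonality graph. On every bounded-degree planar pattern that contains the diagonal and has at least two entries per row, we prove that with high probability cyclic selection and the standard randomized rules need $m^c$ times as many iterations as the greedy rules to recover a Gaussian solution to relative accuracy $1/m$. Here $c>0$ depends only on the degree and the noise level. On the two-dimensional Gaussian lattice used as a benchmark by Nutini et al., one can take $c=1/63$. For patterns of fixed bandwidth the speedup is $m$ up to logarithmic factors, while for dense square Gaussian matrices the two rates differ by a factor of at most $\pi/2+o(1)$.
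\end{abstract}

\section{Greedy Kaczmarz Methods}

The method of \citet{kaczmarz} solves $Ax=b$ by repeatedly choosing an equation and projecting the iterate onto its solution set. Its speed depends on how the equations are chosen. One can cycle through them, sample them at random \citep{sv}, or greedily take the most violated one \citep{agmon,motzkin}. Greedy selection needs more work per iteration, so it is only worthwhile if it saves enough iterations.

\citet{griebel} obtained similar rate bounds for greedy and random selection. \citet{nutini} then showed that on sparse matrices the greedy rules cost only $O(\log m)$ per iteration, where $m$ is the number of rows. They also expressed the greedy rates through an $\infty$-norm analogue of the smallest singular value. Their best greedy rate is between $1$ and $m$ times the rate of uniform sampling. They argued that greedy rules will typically be faster, and supported this with experiments, the first of which uses Gaussian entries on a two-dimensional lattice. Two questions remain. Where in the range $[1,m]$ does a typical sparse matrix lie? And does a gap between the upper bounds imply a gap between the algorithms?

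Later analyses give further bounds for greedy and partly greedy rules \citep{baiwu,haddockneedell,haddockma,gower}. These certify a large gain only if the residual is concentrated on few rows, or if a spectral constant like that of Nutini et al.\ is large. For dense overdetermined Gaussian systems, the estimates of \citet{haddockneedell} point to a logarithmic gain. We are not aware of an earlier polynomial separation for square sparse matrices with independent, identically distributed non-zeros.

In this work we prove such a separation for the lattice benchmark, and more generally for any square matrix with bounded entries on a bounded-degree planar pattern after Gaussian noise is added to the non-zeros. Section~\ref{sec:problems} gives the precise assumptions. The separation concerns actual iteration counts, and it holds against all six non-greedy rules tested by Nutini et al. The quantity that controls it is the effective resistance of their \emph{orthogonality graph}. If this resistance is large, then the equations that are hardest to satisfy form a small random subset of the rows. The non-greedy rules spend almost all of their iterations elsewhere.

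The proof has two parts. The first compares $A$ with $EAE^{-1}$ for a slowly varying diagonal matrix $E$. These two random matrices have comparable distributions, although their inverses can look very different. This type of deformation comes from statistical mechanics \citep{mermin,mcbryan}. Related fluctuation arguments are used by \citet{schenker} for random band matrices and by \citet{kozma} for reinforced random walks, and conjugation by $E$ is the imaginary gauge transformation of \citet{hatano}. The physics literature also predicts, non-rigorously, that the near-null vectors of such lattice matrices behave like exponentials of rough surfaces in one and two dimensions \citep{gade,motrunich}. The second part shows that the Frobenius norm and the spectral norm of the inverse of the row-normalized matrix are comparable, whatever the pattern. Unlike bounds for dense matrices such as those of \citet{tikhomirov}, this does not estimate either norm. As a result, we never need to know how ill-conditioned $A$ is.

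The next two sections define the model and the selection rules. Section~\ref{sec:analysis} gives the resistance bound and turns it into a comparison of iteration counts. Section~\ref{sec:planar} applies it to planar and banded systems, and contains our main result (Theorem~\ref{thm:planar}). Section~\ref{sec:dense} treats dense matrices, and Section~\ref{sec:eig} gives a consequence for eigenvectors. The longer proofs are in the appendices.

\section{Problems of Interest}\label{sec:problems}

Let $m\ge3$ and $[m]=\{1,\dots,m\}$. A \emph{pattern} is a set $P\subseteq[m]\times[m]$ that contains the diagonal, has at least $2$ entries in each row, and has at most $d$ entries in each row and column. A \emph{noisy matrix} on $P$ is zero outside of $P$ and has
\[
A_{ik}=M_{ik}+\xi_{ik}\qquad\text{for }(i,k)\in P,
\]
where the $M_{ik}$ are fixed numbers with $|M_{ik}|\le K$ and the $\xi_{ik}$ are independent $\mathcal N(0,1)$ variables. Such a matrix is almost surely invertible, since its determinant is a non-zero polynomial in the entries.

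Multiplying $A$ and $b$ by a scalar does not change any rule we consider. The model therefore covers any matrix on $P$ with entries in $[-1,1]$, perturbed by noise of standard deviation $1/K$. This is smoothed analysis with zero-preserving perturbations \citep[see][]{sankar}. We focus on three families.
\begin{itemize}
\item \textbf{Lattice.} The indices are the points of a $\sqrt m\times\sqrt m$ grid, $P$ consists of the pairs of equal or adjacent points, and $M=0$. This is the first test problem of \citet{nutini}, with all non-zeros drawn independently.
\item \textbf{Planar.} We call $P$ \emph{$\Delta$-planar} if there is a connected planar graph $\Gamma_0$ on $[m]$, with degrees at most $\Delta$, in which $i$ and $k$ are within distance $\Delta$ whenever $(i,k)\in P$. This allows unstructured meshes, wider stencils, and several unknowns per mesh point. Here $d$ is bounded in terms of $\Delta$.
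\item \textbf{Banded.} We say that $P$ has bandwidth $w$ if $|i-k|\le w$ for all $(i,k)\in P$.
\end{itemize}

Let $a_1^T,\dots,a_m^T$ be the rows of $A$. The orthogonality graph $\Gamma$ joins $i\neq k$ when $a_i^Ta_k\ne0$. Almost surely this happens exactly when rows $i$ and $k$ of $P$ share a column, so we treat $\Gamma$ as a fixed graph. Its degrees are at most $d^2$. Because $(k,k)\in P$,
\begin{equation}\label{eq:edge}
\text{every }(i,k)\in P\text{ with }i\ne k\text{ is an edge of }\Gamma .
\end{equation}
In particular, $\Gamma$ has no isolated nodes.

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{F}_{\infty\to2}=\max\{\norm{Fy}:\norm y_\infty\le1\}$. Logarithms are natural. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$ and $K$ (and on $\Delta$ for planar patterns), and they may change from line to line.

\section{Kaczmarz Algorithm and Selection Rules}\label{sec:rules}

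Let $\bar a_i=a_i/\norm{a_i}$, let $\bar A$ have rows $\bar a_i^T$, and let $x^*$ be the solution. If row $i_k$ is selected on iteration $k$, then the error $e^k=x^k-x^*$ changes according to
\begin{equation}\label{eq:step}
e^{k+1}=e^k-(\bar a_{i_k}^Te^k)\,\bar a_{i_k},\qquad
\norm{e^{k+1}}^2=\norm{e^k}^2-(\bar a_{i_k}^Te^k)^2 .
\end{equation}

\subsection{Greedy Rules}

The maximum residual (MR) rule maximizes $|a_i^Tx^k-b_i|$, and the maximum distance (MD) rule maximizes $|a_i^Tx^k-b_i|/\norm{a_i}$. For invertible $A$ let
\[
\sigma(A,2)=\min_{\norm x=1}\norm{Ax}=\frac1{\norm{A^{-1}}},\qquad
\sigma(A,\infty)=\min_{\norm x=1}\norm{Ax}_\infty=\frac1{\norm{A^{-1}}_{\infty\to2}} .
\]
\citet[Section~4]{nutini} show that $\norm{e^{k+1}}^2\le(1-\gamma)\norm{e^k}^2$ holds for MR and MD, and holds in expectation for uniform sampling (U), with
\[
\gMR=\frac{\sigma(A,\infty)^2}{\max_i\norm{a_i}^2},\qquad
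\gMD=\sigma(\bar A,\infty)^2,\qquad
\gU=\frac{\sigma(\bar A,2)^2}{m}.
\]
They also show that $\max\{\gU,\gMR\}\le\gMD\le m\gU$. We define the \emph{speedup} as
\[
S=\gMR/\gU\le m .
\]
We use the smaller greedy rate so that a lower bound on $S$ applies to both greedy rules. With a heap, either rule costs $O(d^2\log m)$ per iteration \citep[Section~3.1]{nutini}. Hence the separations below also hold for arithmetic operations, up to a factor of $C\log m$.

\subsection{Balanced Rules}

Fix $A$. We call a rule \emph{$\beta$-balanced} if its sequence of rows is generated independently of $b$ and $x^0$, and if for all $i$ and $k$ the expected number of selections of row $i$ in the first $k$ iterations is at most $\beta(1+k/m)$.

By the \emph{standard rules} we mean the six non-greedy rules in the experiments of Nutini et al. Four of them are cyclic selection (in any order), a new random permutation on each pass, uniform sampling, and sampling proportional to $\norm{a_i}^2$. The other two are the adaptive versions of these sampling rules. They restrict the distribution to the \emph{selectable} rows, where a row stops being selectable when it is selected and becomes selectable again when one of its neighbours in $\Gamma$ is selected. We prove the following in Appendix~\ref{app:balanced}.

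\begin{lemma}\label{lem:balanced}
For a noisy matrix, with probability at least $1-C/m$ all standard rules are $(C\log m)$-balanced.
\end{lemma}

\section{Analyzing the Speedup}\label{sec:analysis}

\subsection{Resistance of the Orthogonality Graph}

For a function $\phi$ on $[m]$, let $\En(\phi)$ be the sum of $(\phi(i)-\phi(k))^2$ over the edges $\{i,k\}$ of $\Gamma$. For $j\in B\subseteq[m]$, the effective resistance $\Reff(j,B)\in(0,\infty]$ from $j$ to the outside of $B$ is given by
\[
1/\Reff(j,B)=\min\{\En(\phi):\ \phi(j)=1,\ \phi=0\text{ outside of }B\}.
\]
For $V\ge1$, consider families of sets $B_1,\dots,B_m$ such that $j\in B_j$ for all $j$ and each node lies in at most $V$ of the sets. We define
\[
R(V)=\max_{B_1,\dots,B_m}\ \min_j\ \Reff(j,B_j).
\]
Informally, $R(V)$ is the resistance between a node and the outside of a neighbourhood with $V$ nodes. It grows linearly in $V$ on a long path and logarithmically on a large square grid. With $c_K=12+2K^2$ and a parameter $\alpha\in(0,1]$, put
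\begin{equation}\label{eq:Phi}
\Phi=\min\left\{\exp\left(\frac{\alpha^2R(V)}{4c_K}\right),\ \frac{m^{1-\alpha}}V\right\}.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $A$ be a noisy matrix, and fix $V\ge1$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta-C/m$,
\[
S\ \ge\ \frac{\delta^4\,\Phi}{C\log^2m}.
\]
\end{theorem}

The constant $C$ does not depend on $V$, $\alpha$ or $\delta$, so these may vary with $m$.

\subsection{Comparing Norms of the Inverse}

Theorem~\ref{thm:rate} says that $\norm{A^{-1}}_{\infty\to2}$ is much smaller than its trivial upper bound $\sqrt m\,\norm{A^{-1}}$. We compare the two through the Frobenius norm.

Let $F$ be a measurable map from matrices on $P$ to non-zero $m\times m$ matrices. We call $F$ \emph{covariant} if
\[
F(EAE^{-1})=E\,F(A)\,E^{-1}\qquad\text{for all positive diagonal }E .
\]
It is enough for $F$ to be defined on a set of probability one that is closed under these conjugations. The main example is $F(A)=A^{-1}$. If $F$ takes complex values, then $\norm{\cdot}_{\infty\to2}$ is taken over complex vectors.

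\begin{proposition}\label{prop:gauge}
For a noisy matrix $A$ and a covariant map $F$,
\begin{equation}\label{eq:gauge}
\E\left[\frac{\norm{F(A)}_{\infty\to2}}{\norm{F(A)}_F}\right]\le3\sqrt{\frac m\Phi}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:gauge}, and the idea is as follows. Suppose that the part of column $j$ of $F$ outside of $B_j$ carries about $1/m$ of $\norm F_F^2$. A suitable conjugation multiplies this share by a large factor, and if $\Reff(j,B_j)$ is large then it changes the distribution of $A$ only moderately. This cannot happen for most $j$, because the shares of the columns sum to one.

The second comparison is proved in Appendix~\ref{app:frob}. It uses no geometric property of the pattern.

\begin{proposition}\label{prop:frob}
For a noisy matrix,
\[
\E\left[\frac{\norm{\bar A^{-1}}_F^2}{\norm{\bar A^{-1}}^2}\right]\le C .
\]
If $M=0$, then one can take $C=2\pi$ for every $d$.
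\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We first deal with the row norms. Suppose that row $i$ has $r\ge2$ entries and mean $\mu$, so that $\norm\mu\le K\sqrt d$. The pair $(s,\theta)=(\norm{a_i},\bar a_i)$ has a density proportional to
\begin{equation}\label{eq:polar}
s^{r-1}\exp(-s^2/2+s\,\mu^T\theta).
\end{equation}
Thus, given $\bar A$, the density of $\norm{a_i}$ is at most $Cs$ for $s\in(0,1]$. It follows that
\[
\Pr(\norm{a_i}<1/m)\le C/m^2,\qquad
\E\big[\norm{a_i}^{-2}\mathbf 1\{\norm{a_i}\ge1/m\}\ \big|\ \bar A\big]\le C\log m .
\]
Column $i$ of $A^{-1}$ is column $i$ of $\bar A^{-1}$ divided by $\norm{a_i}$. We apply Markov's inequality to Proposition~\ref{prop:gauge}, to the last display, and to Proposition~\ref{prop:frob}. With probability at least $1-\delta-C/m$, this gives
\[
\norm{A^{-1}}_{\infty\to2}^2\le\frac{Cm}{\delta^2\Phi}\norm{A^{-1}}_F^2,\qquad
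\norm{A^{-1}}_F^2\le\frac{C\log m}\delta\norm{\bar A^{-1}}_F^2,\qquad
\norm{\bar A^{-1}}_F^2\le\frac C\delta\norm{\bar A^{-1}}^2 .
\]
By Gaussian tail bounds, $\max_i\norm{a_i}^2\le C\log m$ with probability at least $1-1/m$. Since $m\norm{\bar A^{-1}}^2=1/\gU$, combining the four inequalities gives $1/\gMR\le C\log^2m/(\delta^4\Phi\gU)$.
\end{proof}

This proof uses $\Phi$ only through~\eqref{eq:gauge} with $F(A)=A^{-1}$. The theorem therefore holds for any number $\Phi$ that satisfies this inequality.

\subsection{From Rate Bounds to Iteration Counts}

The speedup $S$ compares two guarantees. To compare the algorithms we need a lower bound for the non-greedy rules. Lower bounds along the smallest singular vector are known for independent sampling \citep{sv,steinerberger}. The following version holds for any sequence of rows.

Let $\Pi_k$ be the product of the first $k$ projections, so that $e^k=\Pi_ke^0$. Start from a unit vector $e^0=v$. By~\eqref{eq:step} we have $\sum_t(\bar a_{i_t}^Te^t)^2\le1$, and so by the Cauchy--Schwarz inequality
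\begin{equation}\label{eq:lower}
1-\norm{\Pi_kv}\ \le\ v^T(e^0-e^k)\ =\ \sum_{t<k}(\bar a_{i_t}^Te^t)(\bar a_{i_t}^Tv)\ \le\ \Big(\sum_{t<k}(\bar a_{i_t}^Tv)^2\Big)^{1/2}.
\end{equation}

For a given rule, let $T(\epsilon)$ be the first $k$ with $\norm{e^k}\le\epsilon\norm{e^0}$. Let $\TG(\epsilon)$ be the larger of these numbers for MR and MD. As in the lattice benchmark, we say that the system has a \emph{Gaussian solution} if $x^0=0$ and $b=Ax^*$, where $x^*\sim\mathcal N(0,I)$ is independent of $A$.

\begin{theorem}\label{thm:count}
Fix an invertible matrix $A$, a $\beta$-balanced rule, and $\delta\in(0,1)$. For a Gaussian solution, with probability at least $1-\delta-4\beta/S-5/\sqrt m$,
\[
T(\epsilon)\ \ge\ \frac{\delta S}{12\beta\log(1/\epsilon)}\ \TG(\epsilon)\qquad\text{for all }\epsilon\in(0,1/m].
\]
\end{theorem}

\begin{proof}
Each column of $\bar A^{-1}$ has inner product $1$ with a unit vector. Averaging over sign vectors then gives $\norm{\bar A^{-1}}_{\infty\to2}^2\ge\norm{\bar A^{-1}}_F^2\ge m$. Hence $\gMR\le\gMD\le1/m$, which means that $m\gU\le1/S$.

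Let $v$ be a unit vector with $\norm{\bar Av}^2=m\gU$, and let $k=\lfloor\delta/(4\beta\gU)\rfloor$. Because the rule is balanced,
\[
\E\sum_{t<k}(\bar a_{i_t}^Tv)^2\le\beta\Big(1+\frac km\Big)m\gU\le\frac\beta S+\frac\delta4 .
\]
By~\eqref{eq:lower} and Markov's inequality, $\norm{\Pi_kv}>1/2$ with probability at least $1-\delta-4\beta/S$.

The matrix $\Pi_k$ is independent of $x^*$. Given $\Pi_k$ with $\norm{\Pi_k}>1/2$, we have $\norm{e^k}\ge|\xi|/2$, where $\xi\sim\mathcal N(0,1)$ is the component of $x^*$ along a top right singular vector of $\Pi_k$. We have $\Pr(|\xi|\le4/\sqrt m)\le4/\sqrt m$, and $\Pr(\norm{x^*}>2\sqrt m)\le1/m$ by Chebyshev's inequality. Outside of these events, $\norm{e^k}>\norm{e^0}/m$. Since the error never increases,
\[
T(\epsilon)\ge k+1\ge\frac{\delta}{4\beta\gU}.
\]
On the other hand, $\TG(\epsilon)\le\lceil2\log(1/\epsilon)/\gMR\rceil\le3\log(1/\epsilon)/\gMR$.
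\end{proof}

For a worst-case right-hand side, high accuracy is not needed. The proof shows that from $e^0=v$ the balanced rule is unlikely to halve the error within $\delta/(4\beta\gU)$ iterations. The greedy rules halve every error within $3/\gMR$ iterations.

\section{Planar and Banded Systems}\label{sec:planar}

In Appendix~\ref{app:planar} we show that every $\Delta$-planar pattern has $R(m^{9/10})\ge c\log m$ for large $m$. This rests on a resistance estimate of \citet{ggn}, and it gives our main result.

\begin{theorem}\label{thm:planar}
For all $\Delta$ and $K$ there are $c>0$ and $m_0$ such that the following holds. Let $A$ be a noisy matrix on a $\Delta$-planar pattern with $m\ge m_0$, let the solution be Gaussian, and take any standard rule. With probability at least $1-m^{-c}$, we have $S\ge m^c$ and
\[
T(\epsilon)\ \ge\ m^c\,\TG(\epsilon)\qquad\text{for all }\epsilon\in[e^{-m^c},1/m].
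\]
\end{theorem}

For the lattice we track the constants in Appendix~\ref{app:lattice}.

\begin{theorem}\label{thm:lattice}
Take the lattice model with a Gaussian solution, and any standard rule. With probability tending to one as $m\to\infty$, we have $S\ge m^{1/63}$ and $T(1/m)\ge m^{1/63}\,\TG(1/m)$.
\end{theorem}

When the resistance grows linearly, $S$ is within logarithmic factors of its largest possible value $m$.

\begin{theorem}\label{thm:band}
Let $A$ be a noisy matrix of bandwidth $w$, and let $\delta\in(0,1)$. With probability at least $1-\delta-C/m$,
\[
S\ge\frac{\delta^4\,m}{Cw^2\log^5m}.
\]
For fixed $w$, large $m$, a Gaussian solution and any standard rule, with probability at least $0.99$ we have $T(1/m)\ge m\,\TG(1/m)/(Cw^2\log^7m)$.
\end{theorem}

\begin{proof}
For an integer $\ell\ge1$, take $\phi_j(i)=\max\{0,1-|i-j|/\ell\}$. At most $2\ell d^2$ edges of $\Gamma$ meet the support of $\phi_j$. The two ends of an edge differ by at most $2w$, so $\En(\phi_j)\le8d^2w^2/\ell$. Each node lies in fewer than $2\ell$ of the supports, and hence $R(2\ell)\ge\ell/(8d^2w^2)$.

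Choose $\alpha=1/\log m$ and $\ell=\lceil32c_Kd^2w^2\log^3m\rceil$. The first term in~\eqref{eq:Phi} is then at least $m$, so $\Phi=m/(2e\ell)$. Theorem~\ref{thm:rate} gives the first claim. The second follows from Lemma~\ref{lem:balanced} and Theorem~\ref{thm:count}, taking $\delta=10^{-3}$ in both theorems.
\end{proof}

\section{Example: Dense $A$}\label{sec:dense}

Randomness alone does not produce a large speedup. Suppose that all $m^2$ entries of $A$ are independent $\mathcal N(0,1)$ variables, so that $\Gamma$ is complete. Let $\psi$ be a unit left singular vector for the smallest singular value. Applying $A^{-1}$ to the sign vector of $\psi$ gives $\norm{A^{-1}}_{\infty\to2}\ge\norm\psi_1\norm{A^{-1}}$.

By rotation invariance, $\psi$ is uniform on the sphere up to sign. So with probability tending to one we have $\norm\psi_1^2=(2/\pi+o(1))m$, and all row norms are $(1+o(1))\sqrt m$. On this event,
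\[
\gMD\le(\pi/2+o(1))\,\gU .
\]

Other selection rules do not help. If we take $v$ with $\norm{\bar Av}_\infty^2=\gMD$ in~\eqref{eq:lower}, then every sequence of rows needs at least $1/(4\gMD)$ iterations to halve the error. Thus, on a dense Gaussian matrix, no rule improves the worst-case halving time of uniform sampling by more than a constant factor. Table~\ref{tab} summarizes our results.

\begin{table}[ht]
\centering
\caption{Speedup of Greedy over Uniform Selection, for Fixed $K$ and Large $m$}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Pattern & Speedup & Probability\\ \hline
Dense, $M=0$ & $S\le\pi/2+o(1)$ & $1-o(1)$\\
$\Delta$-planar, $\Delta$ fixed & $S\ge m^c$ & at least $1-m^{-c}$\\
Lattice, $M=0$ & $S\ge m^{1/63}$ & $1-o(1)$\\
Fixed bandwidth & $m/(C\log^5m)\le S\le m$ & at least $0.99$\\ \hline
\end{tabular}
\end{table}

\section{Eigenvectors of Noisy Matrices}\label{sec:eig}

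Proposition~\ref{prop:gauge} applies to covariant maps other than the inverse. The eigenvalues of a noisy matrix are almost surely distinct, since the discriminant is a non-zero polynomial in the entries. We order them by real part and then by imaginary part.

\begin{corollary}
Let $A$ be a noisy matrix and fix $k$. A unit left or right eigenvector $u$ for the $k$th eigenvalue satisfies $\E\norm u_1\le3\sqrt{m/\Phi}$. In particular, $\E\norm u_1\le Cm^{1/2-c}$ for $\Delta$-planar patterns.
\end{corollary}

\begin{proof}
Conjugation preserves eigenvalues, so the $k$th spectral projector is a covariant map. It is a multiple of $u'u^T$, where $u'$ is the right eigenvector and $u$ is the left one. The ratio in~\eqref{eq:gauge} is therefore $\norm u_1$. The proof of Proposition~\ref{prop:gauge} uses the pattern only through~\eqref{eq:edge}. It thus applies to $A^T$ with the same graph $\Gamma$, which covers right eigenvectors. For planar patterns, Appendix~\ref{app:planar} gives $\Phi\ge m^c$ for large $m$.
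\end{proof}

By contrast, the unit eigenvectors of a dense matrix with independent standardized subgaussian entries have $\norm u_1\ge m^{1/2-o(1)}$ with high probability \citep{rv}.

\section{Discussion}

We have shown that on square bounded-degree planar systems with independent Gaussian noise, greedy selection is faster than cyclic and standard randomized selection by a power of $m$. This more than pays for its logarithmic overhead.

The results are asymptotic and our planar exponents are small. At $m=2500$ the factor $m^{1/63}$ is about $1.13$, so Theorem~\ref{thm:lattice} does not account for the size of the gains seen in experiments. The heuristic analysis of \citet{motrunich} suggests that the true exponent is larger, and we leave its value open. For Gaussian solutions we only treat accuracies $\epsilon\le1/m$. We compare Kaczmarz rules with each other, and make no claim against direct or Krylov solvers. Finally, the argument does not cover symmetric noise or overdetermined systems. It also gives no growing speedup on three-dimensional grids, where resistances are bounded.

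\appendix
\section*{Appendix}

\section{Rescaling Argument}\label{app:gauge}

In this section we prove Proposition~\ref{prop:gauge}. Write $\rho=\norm{F(A)}_{\infty\to2}/\norm{F(A)}_F$.

\subsection*{A General Inequality}

Let $\phi_1,\dots,\phi_m:[m]\to[0,1]$ be fixed functions with $\phi_j(j)=1$. Suppose that each index lies in at most $V$ of their supports $B_1,\dots,B_m$. For $h\ge0$ define
\[
E_j=\mathrm{diag}\big(e^{-h\phi_j(1)},\dots,e^{-h\phi_j(m)}\big),\qquad A^{(j)}=E_jAE_j^{-1}.
\]
Both $A$ and $A^{(j)}$ are non-degenerate Gaussian vectors indexed by $P$. Let $L_j$ be the density of the law of $A^{(j)}$ with respect to the law of $A$, and let
\[
\Lambda_q=\max_j\big(\E[L_j(A)^q]\big)^{1/q}.
\]

\begin{lemma}\label{lem:general}
For every $q\ge2$,
\[
\E\rho\le\sqrt V+\sqrt m\,e^{-h}\Lambda_2+\sqrt{Vm^{1/q}\Lambda_q}.
\]
\end{lemma}

\begin{proof}
Write $F=F(A)$ and
\[
\pi_j=\frac{\sum_i|F_{ij}|^2}{\norm F_F^2},\qquad
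f_j^2=\frac{\sum_{i\notin B_j}|F_{ij}|^2}{\norm F_F^2},\qquad
\pi(B_j)=\sum_{k\in B_j}\pi_k .
\]
Then $\sum_j\pi_j=1$ and $\sum_j\pi(B_j)\le V$.

Split $F$ into the entries $(i,j)$ with $i\in B_j$ and the remaining entries. The first part has at most $V$ entries in each row. By the Cauchy--Schwarz inequality, its $\infty\to2$ norm is at most $\sqrt V\norm F_F$. The $\infty\to2$ norm of the second part is at most the sum of its column norms. Hence
\begin{equation}\label{eq:split}
\rho\le\sqrt V+\sum_jf_j .
\end{equation}

By covariance, $F'=F(A^{(j)})$ has entries $F'_{ik}=e^{h(\phi_j(k)-\phi_j(i))}F_{ik}$. For $i\notin B_j$ we have $F'_{ij}=e^hF_{ij}$. For all $i$ and $k$ we have $|F'_{ik}|\le e^{h\phi_j(k)}|F_{ik}|$, so that $\norm{F'}_F^2\le(1+e^{2h}\pi(B_j))\norm F_F^2$. Let $\pi_j'$ be the quantity $\pi_j$ computed from $A^{(j)}$ instead of $A$. Then
\[
\pi_j'\ge\frac{e^{2h}f_j^2}{1+e^{2h}\pi(B_j)},\qquad\text{and so}\qquad
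f_j\le\sqrt{\pi_j'}\,\Big(e^{-h}+\sqrt{\pi(B_j)}\Big).
\]
Summing over $j$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:far}
\sum_jf_j\le e^{-h}\sum_j\sqrt{\pi_j'}+\Big(V\sum_j\pi_j'\Big)^{1/2}.
\end{equation}

We now change measure. By H\"older's inequality and $\pi_j\le1$,
\[
\E\sqrt{\pi_j'}=\E[L_j\sqrt{\pi_j}]\le\Lambda_2(\E\pi_j)^{1/2},\qquad
\E\pi_j'=\E[L_j\pi_j]\le\Lambda_q(\E\pi_j)^{1-1/q}.
\]
Since $\sum_j\E\pi_j=1$, the sums of these bounds over $j$ are at most $\sqrt m\,\Lambda_2$ and $m^{1/q}\Lambda_q$, respectively. We finish by taking expectations in~\eqref{eq:split} and~\eqref{eq:far}, using Jensen's inequality for the last term.
\end{proof}

\subsection*{Cost of the Change of Measure}

Passing from $A$ to $A^{(j)}$ multiplies entry $(i,k)$ by $e^\tau$, where $\tau=h(\phi_j(k)-\phi_j(i))$. The entries are independent, so $\E[L_j^q]$ is a product of one-dimensional integrals.

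Let $p$ and $p'$ be the densities of $\mathcal N(\mu,1)$ and $\mathcal N(e^\tau\mu,e^{2\tau})$, and put $x=(q-1)(e^{2\tau}-1)$. If $x<1$, then completing the square gives
\begin{equation}\label{eq:renyi}
\log\int(p')^qp^{1-q}=-(q-1)\tau-\frac12\log(1-x)+\frac{q(q-1)(e^\tau-1)^2\mu^2}{2(1-x)}.
\end{equation}
Suppose that $q\ge2$, $|\tau|\le1/(8q)$ and $|\mu|\le K$. Then $|x|\le3q|\tau|\le3/8$, and so $-\log(1-x)\le x+x^2$. The first two terms in~\eqref{eq:renyi} therefore sum to at most
\[
\frac{q-1}2(e^{2\tau}-1-2\tau)+\frac{x^2}2\le2(q-1)\tau^2+\frac92q^2\tau^2\le6q^2\tau^2 .
\]
The last term is at most $K^2q^2\tau^2$, because $(e^\tau-1)^2\le\frac54\tau^2$ and $2(1-x)\ge\frac54$.

By~\eqref{eq:edge}, each off-diagonal entry corresponds to an edge of $\Gamma$, and each edge corresponds to at most two entries. The sum of $\tau^2$ over $P$ is thus at most $2h^2\En(\phi_j)$. We conclude that
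\begin{equation}\label{eq:cost}
\Lambda_q\le\exp\Big(c_K\,q\,h^2\max_j\En(\phi_j)\Big),\qquad\text{provided that all }|\tau|\le\frac1{8q}.
\end{equation}

\subsection*{Choosing the Rescaling}

Let $R=R(V)$, take sets $B_j$ that attain it, and let $\phi_j$ be a minimizer in the definition of $\Reff(j,B_j)$. Truncation does not increase $\En$, so we may assume that $0\le\phi_j\le1$. We have $\En(\phi_j)\le1/R$.

We claim that $\phi_j$ changes by at most $1/R$ along each edge. Let $\mathcal L$ be the Laplacian of $\Gamma$. By optimality, $\mathcal L\phi_j=0$ on $B_j\setminus\{j\}$, and hence $(\mathcal L\phi_j)(j)=\En(\phi_j)$. Take an edge with $\phi_j(i)>\phi_j(k)$. The set $U=\{l:\phi_j(l)\ge\phi_j(i)\}$ contains $j$ and lies in $B_j$. Summing $\mathcal L\phi_j$ over $U$ shows that the drops of $\phi_j$ along the edges leaving $U$ add up to $\En(\phi_j)$. These drops are all positive, which proves the claim.

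Now choose
\[
q=\frac2\alpha,\qquad h=\min\left\{\frac{\alpha^2R}{4c_K},\ \log m\right\}.
\]
Every $\tau$ satisfies $|\tau|\le h/R\le\alpha^2/48\le1/(8q)$. So~\eqref{eq:cost} applies with both exponents $2$ and $q$, and it gives
\[
\Lambda_2\le e^{\alpha^2h/2}\le e^{h/2},\qquad\Lambda_q\le e^{\alpha h/2}\le m^{\alpha/2}.
\]
Lemma~\ref{lem:general} now yields
\[
\E\rho\le\sqrt V+\sqrt{me^{-h}}+\sqrt{Vm^\alpha}.
\]
Since $\Phi\le e^h$ and $\Phi\le m^{1-\alpha}/V$, each term is at most $\sqrt{m/\Phi}$. This proves Proposition~\ref{prop:gauge}.

\section{Frobenius Norm of the Inverse}\label{app:frob}

In this section we prove Proposition~\ref{prop:frob}. We write $y^+=\max\{y,0\}$.

\begin{lemma}\label{lem:circle}
Let $\theta$ be uniform on the unit sphere of $\mathbb R^r$, with $r\ge2$. Let $Q$ be a positive-definite quadratic form, and let $\ell$ be a linear form with $\ell^2\le Q$. Then
\[
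\E\left[\frac1{Q(\theta)}\left(1-\frac{2\ell(\theta)^2}{Q(\theta)}\right)^+\right]\ge\frac1\pi\,\E\left[\frac1{Q(\theta)}\right].
\]
\end{lemma}

\begin{proof}
We can sample $\theta$ by choosing a uniformly random two-dimensional subspace and then a uniform point on its unit circle. So it is enough to treat $r=2$.

Write $Q(\theta)=\norm{W\theta}^2$. The map $\theta\mapsto z=W\theta/\norm{W\theta}$ is a bijection of the circle with Jacobian $|\det W|/Q(\theta)$. Hence $z$ is uniform when $\theta$ has a density proportional to $1/Q$. Because $\ell^2\le Q$, we have $\ell(\theta)^2/Q(\theta)=(u^Tz)^2$ for a vector $u$ with $\norm u\le1$. The claim follows because the average of $(1-2\cos^2\omega)^+$ over $\omega\in[0,2\pi]$ is $1/\pi$.
\end{proof}

Let $H=(\bar A\bar A^T)^{-1}$, let $\lambda$ be its largest eigenvalue, and let $\psi$ be a corresponding unit eigenvector (chosen measurably). The ratio that we need to bound is $\sum_iH_{ii}/\lambda$. We compare each term with $\psi_i^2$.

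Fix $i$ and write $\theta=\bar a_i$. We condition on the matrix $Y$ formed by the other rows of $\bar A$. Let $\nu$ be a unit vector with $Y\nu=0$, and let $t=\nu^T\theta$, which is almost surely non-zero. Listing index $i$ last, the block inversion formula gives
\[
H=H_0+\frac{yy^T}{t^2},\qquad
H_0=\begin{pmatrix}(YY^T)^{-1}&0\\0&0\end{pmatrix},\qquad
y=\begin{pmatrix}-(YY^T)^{-1}Y\theta\\1\end{pmatrix}.
\]
Let $\lambda_0=\norm{H_0}$ and define
\[
\ell(\theta)=\sqrt{\lambda_0}\,\nu^T\theta,\qquad
Q(\theta)=\ell(\theta)^2+\norm\theta^2+\norm{(YY^T)^{-1}Y\theta}^2 .
\]
The coefficients of these forms depend only on $Y$, and they satisfy the assumptions of Lemma~\ref{lem:circle}. For unit $\theta$ we have $Q=\lambda_0t^2+\norm y^2$. The eigenvalue $\lambda$ lies between the maximum and the sum of $\lambda_0$ and $\norm y^2/t^2$, so
\begin{equation}\label{eq:sandwich}
Q/2\le\lambda t^2\le Q .
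\end{equation}
Since $H_{ii}=1/t^2$, this gives
\begin{equation}\label{eq:up}
H_{ii}/\lambda\le2/Q .
\end{equation}

Row $i$ of the equation $H\psi=\lambda\psi$ reads $y^T\psi=\lambda t^2\psi_i$. Therefore
\[
\lambda=\psi^TH_0\psi+\frac{(y^T\psi)^2}{t^2}\le\lambda_0+\lambda^2t^2\psi_i^2 .
\]
Rearranging, and using $\lambda_0\le\lambda$ together with~\eqref{eq:sandwich}, we get
\begin{equation}\label{eq:down}
\psi_i^2\ \ge\ \frac{1-\lambda_0/\lambda}{\lambda t^2}\ \ge\ \frac1Q\left(1-\frac{2\ell^2}Q\right)^+ .
\end{equation}

The vector $\theta$ is independent of $Y$, and it lies on the unit sphere of a coordinate subspace of dimension at least $2$. By~\eqref{eq:polar}, the ratio between the largest and smallest values of its density is at most a constant $\kappa=\kappa(d,K)$. If $M=0$, then $\kappa=1$. Combining~\eqref{eq:down}, Lemma~\ref{lem:circle} and~\eqref{eq:up} gives
\[
\E[\psi_i^2\mid Y]\ \ge\ \frac1{\pi\kappa}\,\E[1/Q\mid Y]\ \ge\ \frac1{2\pi\kappa}\,\E[H_{ii}/\lambda\mid Y].
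\]
We take expectations and sum over $i$. Since $\sum_i\psi_i^2=1$, we obtain $\E[\sum_iH_{ii}/\lambda]\le2\pi\kappa$.

\section{Balanced Rules}\label{app:balanced}

In this section we prove Lemma~\ref{lem:balanced}. Cyclic selection, random permutations and uniform sampling are clearly $1$-balanced.

The graph $\Gamma$ has no isolated nodes and has degrees at most $d^2$. So any maximal matching has at least $m/(2d^2)$ edges, and we fix one. The events $\norm{a_i}\ge1$ are independent, and each has probability at least $0.3$. By Chebyshev's inequality and Gaussian tail bounds, the following hold with probability at least $1-C/m$:
\begin{itemize}
\item the set $\mathcal M$ of matching edges whose two rows both have norm at least $1$ has size at least $cm$;
\item $cm\le\norm A_F^2\le Cm$ and $\max_i\norm{a_i}^2\le C\log m$.
\end{itemize}
Fix such an $A$, and let $p$ be either the uniform distribution or $p_i=\norm{a_i}^2/\norm A_F^2$. In both cases $mp_i\le C\log m$ for all $i$, and $mp_i\ge c$ at the ends of the edges in $\mathcal M$. The first bound shows that independent sampling from $p$ is $(C\log m)$-balanced.

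The adaptive rule can be generated by drawing independently from $p$ and discarding any draw that is not selectable. Divide the draws into consecutive blocks of length $m$. Let $Z_n$ be the number of edges in $\mathcal M$ whose two ends are both drawn in block $n$. The $Z_n$ are independent and identically distributed, with $Z_n\le m$ and $\E Z_n\ge cm$.

Of two adjacent rows, at least one is selectable at any time, and it stays selectable until it is drawn. So block $n$ contains at least $Z_n$ draws that are not discarded. The first $k$ iterations therefore occur within the first $N$ blocks, where $N$ is the least $n$ with $Z_1+\dots+Z_n\ge k$. By Wald's identity, $\E N\le(k+m)/(cm)$. By Wald's identity again, the expected number of draws of row $i$ in these blocks is
\[
mp_i\,\E N\le(C\log m)(1+k/m).
\]

\section{Planar Systems}\label{app:planar}

In this section we prove Theorem~\ref{thm:planar}. We use the following published result.

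\begin{lemma}[{\citealp[Lemma~3.6 of the arXiv version]{ggn}}]\label{lem:ggn}
For every $\Delta$ there is $c_0>0$ with the following property. Consider a planar graph on $m$ nodes with degrees at most $\Delta$, and let $k\ge2$. For all but at most $c_0^{-1}mk^{-1/3}\log k$ nodes $j$, there is a set $B$ with $|B|\le k/c_0$ such that the effective resistance from $j$ to the complement of $B$ is at least $c_0\log k$.
\end{lemma}

We apply this to $\Gamma_0$ with $k=\lceil\sqrt m\rceil$. There are at most $Cm^{5/6}\log m$ exceptional nodes, and we call the other nodes \emph{good}.

The two ends of an edge of $\Gamma$ are joined by a path of length at most $2\Delta$ in $\Gamma_0$. Each edge of $\Gamma_0$ lies on a bounded number of such paths. By the Cauchy--Schwarz inequality, $\En(\phi)$ is at most $C$ times the corresponding sum over the edges of $\Gamma_0$. So for each good $j$ there is a function $\phi:[m]\to[0,1]$ with
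\begin{equation}\label{eq:test}
\phi(j)=1,\qquad\En(\phi)\le C/\log m,\qquad\norm\phi^2\le C\sqrt m .
\end{equation}

Lemma~\ref{lem:ggn} bounds the sizes of the sets, whereas $R(V)$ requires a bound on their overlap. To obtain one, let
\[
G=(\mathcal L+m^{-2/3}I)^{-1},
\]
where $\mathcal L$ is the Laplacian of $\Gamma$. This matrix is symmetric, its entries are non-negative, and each of its rows sums to $m^{2/3}$. Moreover,
\[
1/G_{jj}=\min\{\En(\phi)+m^{-2/3}\norm\phi^2:\ \phi(j)=1\},
\]
and the minimum is attained at $\phi(i)=G_{ij}/G_{jj}$. By~\eqref{eq:test}, every good $j$ has $G_{jj}\ge c\log m$.

For good $j$, take $B_j=\{i:G_{ij}>G_{jj}/2\}$. The function $i\mapsto(2G_{ij}/G_{jj}-1)^+$ equals $1$ at $j$, vanishes outside of $B_j$, and has $\En\le4/G_{jj}$. Hence $\Reff(j,B_j)\ge c\log m$. Because row $i$ of $G$ sums to $m^{2/3}$, node $i$ lies in at most $Cm^{2/3}$ of these sets. For exceptional $j$ we take $B_j=[m]$, which has infinite resistance. In total each node lies in at most $Cm^{5/6}\log m$ sets, and so for large $m$
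\[
R(m^{9/10})\ge c\log m .
\]

With $V=m^{9/10}$ and $\alpha=1/20$, we get $\Phi\ge m^s$ for some $s=s(\Delta,K)\in(0,1/20]$. Take $\delta=m^{-s/10}$ in Theorems~\ref{thm:rate} and~\ref{thm:count}, and use Lemma~\ref{lem:balanced}. For large $m$, with probability at least $1-3m^{-s/10}$,
\[
S\ge m^{s/2}\qquad\text{and}\qquad
T(\epsilon)\ge\frac{m^{2s/5}}{C\log m\,\log(1/\epsilon)}\,\TG(\epsilon)\quad\text{for all }\epsilon\le1/m .
\]
Theorem~\ref{thm:planar} follows with $c=s/20$.

\section{The Lattice}\label{app:lattice}

In this section we prove Theorem~\ref{thm:lattice}. We apply Lemma~\ref{lem:general} with explicit functions. Let $|i-j|$ be the Euclidean distance between grid points, and set
\[
r_0=\log m,\qquad r_1=m^{2/5},\qquad h=\frac{\log m}{20\pi}.
\]
Let $\phi_j(i)=1$ for $|i-j|\le r_0$, let $\phi_j(i)=0$ for $|i-j|\ge r_1$, and in between let
\[
\phi_j(i)=\frac{\log(r_1/|i-j|)}{\log(r_1/r_0)}.
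\]
Each point lies in at most $V=Cm^{4/5}$ of the supports.

The sum of the squared differences of $\phi_j$ over the grid edges is at most the same sum over all edges of $\mathbb Z^2$. By comparison with an integral, the latter equals
\[
\frac{1+o(1)}{\log^2(r_1/r_0)}\int_{r_0}^{r_1}\frac{2\pi r\,dr}{r^2}=\frac{5\pi+o(1)}{\log m}.
\]
Each grid edge carries two entries of $A$. So, uniformly in $j$,
\[
\max|\tau|=O(1/r_0)\to0,\qquad
\sum_P\tau^2\le2h^2\,\frac{5\pi+o(1)}{\log m}=\Big(\frac1{40\pi}+o(1)\Big)\log m .
\]
For $\mu=0$ and fixed $q$, the right side of~\eqref{eq:renyi} is $q(q-1)\tau^2+O(|\tau|^3)$. Hence
\[
\Lambda_q\le m^{(q-1)/(40\pi)+o(1)}.
\]
Lemma~\ref{lem:general} with $q=11$ gives
\[
\E\rho\le m^{\frac12-\frac1{40\pi}+o(1)}+m^{\frac12\left(\frac45+\frac1{11}+\frac1{4\pi}\right)+o(1)}.
\]
The first exponent exceeds $0.492$ and the second is below $0.486$, so the first term dominates. Thus~\eqref{eq:gauge} holds with $\Phi=m^{1/(20\pi)-o(1)}$.

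By the remark after its proof, Theorem~\ref{thm:rate} holds with this $\Phi$. We apply it together with Lemma~\ref{lem:balanced} and Theorem~\ref{thm:count}, taking $\delta=1/\log m$. With probability tending to one, both $S$ and $T(1/m)/\TG(1/m)$ are at least $m^{1/(20\pi)-o(1)}$. The theorem follows because $20\pi<63$.

\end{document}
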